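\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\half}{\tfrac12}
\allowdisplaybreaks

\begin{document}
\title{On the Price of Interference Alignment in the Gaussian and Prime-Field X Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how much sum rate interference alignment costs in the two-user X channel. We first consider the real Gaussian channel at high SNR, with fixed cross gains $a,b$ whose product has irrationality exponent two, as it does for almost all gains. If $1/2\le a^2,b^2\le2$ and the powers are in the ratio $|a/b|$, the sum capacity is asymptotically within $0.004$ bit of two thirds of the sum of the two multiple access sum capacities, minus $4/9$ bit. At this power ratio, our bounds are asymptotically within $7/18$ bit throughout the mixed interference regime. Over the prime field $\F_p$, the gap vanishes: the sum capacity is $\frac43\log_2p-\frac49+o(1)$ as $p\to\infty$, for all but a vanishing fraction of the gains. When $ab$ is a rational number of large height $q$, the Gaussian channel has $\frac43-\frac{2+o(1)}{9\log_2q}$ degrees of freedom. All three converses follow from a dimension-free entropy inequality for integer linear combinations, which we prove with its optimal leading constant.
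\end{abstract}

\section{Introduction and problem statement}
\label{sec:intro}
In the two-user X channel, transmitter $i$ has a message $W_{ji}$ for receiver $j$, for all $i,j\in\{1,2\}$, and the four messages are independent. The real Gaussian model is
\begin{IEEEeqnarray}{rCl}
Y_1&=&X_1+aX_2+Z_1,\label{eq:ch1}\\
Y_2&=&bX_1+X_2+Z_2,\label{eq:ch2}
\end{IEEEeqnarray}
with white Gaussian noise of unit variance and average power constraints $P_1,P_2$. We assume $r:=ab\ne0$. Logarithms are to base 2, and $C_{sum}$ is the sum capacity. Serving one receiver only, as a multiple access channel (MAC), gives the sum rates
\begin{IEEEeqnarray*}{rCl}
R_{MAC,1}&=&\half\log(1+P_1+a^2P_2),\\
R_{MAC,2}&=&\half\log(1+b^2P_1+P_2).
\end{IEEEeqnarray*}
The prime-field X channel is (\ref{eq:ch1})--(\ref{eq:ch2}) over $\F_p$, without noise or power constraints.

The Gaussian sum capacity is known in the noisy interference regime \cite{HCJ}. Kumar and Bhashyam \cite{KB} studied the mixed interference regime, which consists of ${\cal R}_1=\{a^2\ge1,b^2\le1\}$ and its mirror image. They showed that the MAC is nearly optimal in ${\cal R}_1$ when $a^2$ is large, or $b^2$ is small, in relation to the powers. If the gains are fixed and the powers grow, interference alignment \cite{MMK,JS} does better. There are at most $4/3$ degrees of freedom \cite{JS}, and $4/3$ is achieved for almost all gains \cite{MGK}. Niesen and Maddah-Ali \cite{NM} approximated the sum capacity when the direct links are the stronger ones. Their gap is constant outside an outage set of gains, and it grows as that set shrinks.

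Arithmetic properties of the gains matter in these problems. Rational gains reduce the degrees of freedom of interference channels \cite{EO,WSV}, and finding the exact loss leads to hard questions in additive combinatorics \cite{SB}. Krishnamurthy and Jafar \cite{KJ} studied the X channel over finite fields of odd characteristic $p$. They showed that $4/3$ symbols per channel use are achievable when $r\notin\F_p$. For $r\in\F_p$, and so for every channel over the prime field itself, they showed that linear codes achieve only one symbol, and the capacity was left undetermined.

In this paper, we ask how far the best code must fall below the rate that perfect alignment would give. For the Gaussian channel, \emph{high SNR} means that $a,b$ are fixed, $P_1,P_2$ are fixed positive multiples of $P$, and $P\to\infty$. We call $r$ \emph{generic} if for each $\epsilon>0$ there is $c_\epsilon>0$ such that
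\begin{equation}
|u-rv|\ge c_\epsilon\max\{|u|,|v|\}^{-1-\epsilon}\label{eq:generic}
\end{equation}
for all integer pairs $(u,v)\ne(0,0)$. Almost every real number is generic, and so is every algebraic irrational \cite{Roth}. Put
\begin{equation}
C^*=\tfrac23\left(R_{MAC,1}+R_{MAC,2}\right)-\tfrac49 .\label{eq:cstar}
\end{equation}
We obtain the following results.
\begin{enumerate}
\item We bound the entropy of $uA+vB$ in terms of the entropies of $A$, $B$ and $A+B$, for independent $A,B$ and integers $u,v$. The bound does not depend on the dimension, and its leading constant is optimal (Theorem~\ref{thm:dilate}).
\item For generic $r$, we derive lower and upper bounds on the Gaussian sum capacity at high SNR (Theorems~\ref{thm:lower} and~\ref{thm:upper}). If $1/2\le a^2,b^2\le2$ and $P_1/P_2=|a/b|$, they give
\[
C^*-0.004-o(1)\le C_{sum}\le C^*+o(1).
\]
At this power ratio, the two bounds differ by at most $7/18$ bit in the whole mixed regime. They do not coincide for any fixed Gaussian channel.
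\item Over $\F_p$, we show that $C_{sum}=\frac43\log p-\frac49+o(1)$ as $p\to\infty$, for all but a vanishing fraction of the values of $r$ (Theorem~\ref{thm:field}).
\item For rational $r$, we find the loss in degrees of freedom with its exact leading constant as the height of $r$ grows (Theorem~\ref{thm:rational}).
\end{enumerate}

\section{An entropy inequality for integer combinations}
\label{sec:dilate}
A code that aligns well makes the sum of two independent signals have small entropy at one receiver. Another linear combination of the same signals must have large entropy at the other receiver. The following theorem limits how well this can be done. For nonzero integers $u,v$, let
\[
L=\lfloor\log\max\{|u|,|v|\}\rfloor+1,\qquad \kappa=2L+cL^{2/3},
\]
where $c$ is an absolute constant fixed by the proof.

\begin{theorem}
\label{thm:dilate}
(a) Let $A,B$ be independent and finitely supported in a vector space over $\mathbb Q$, or over $\F_p$ with $p\nmid2uv$. Then
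\begin{multline}
H(uA+vB)-\half H(A)-\half H(B)\\
\le\kappa\left[H(A+B)-\half H(A)-\half H(B)\right].\label{eq:dilate}
\end{multline}
(b) Let $u,v$ be coprime. Let $A,B$ be independent in $\mathbb R^n$, each the sum of a finitely supported vector and independent white Gaussian noise of positive variance. Then (\ref{eq:dilate}) holds for differential entropy.
\end{theorem}

\begin{IEEEproof}
(a) All variables in this part are finitely supported. The Ruzsa distance between two laws is
\[
d(A;B)=H(A-B)-\half H(A)-\half H(B),
\]
evaluated on independent copies. It is nonnegative and symmetric, and it satisfies the triangle inequality \cite{Tao}. We write $d(A|S;B|T)$ for the average distance between the conditional laws. For independent variables,
\begin{IEEEeqnarray}{c}
I(A;A-B)+I(B;A-B)=2d(A;B),\label{eq:twoI}\\
I(A;A+S+T)\le I(A;A+S).\label{eq:dp}
\end{IEEEeqnarray}
Since $I(A;A+S)=H(A+S)-H(S)$, (\ref{eq:dp}) shows that the entropy of a sum of $j$ i.i.d.\ variables is concave in $j$.

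After replacing $B$ by $-B$, we must show $d(uA;vB)\le\kappa\,d(A;B)$. The idea is to replace $A,B$ by a long symmetric sum with almost no increase in distance. For such a sum, each binary digit of the multipliers costs about twice the distance.

\emph{Step 1: A nearly minimal pair.} Fix $\delta>d(A;B)$. Put $M=\lceil L^{1/3}\rceil$, $\eta=M^{-2}$, $\delta_0=(1+2\eta)\delta$, and
\[
\Phi(A',B')=d(A';B')+\eta\,d(A';A)+\eta\,d(B';B).
\]
We have $\Phi(B,A)<\delta_0$. Choose independent $A^*,B^*$ such that $\Phi(A^*,B^*)$ is at most $\delta_0$ and is within $\eta\delta_0$ of $\inf\Phi$. Then $k:=d(A^*;B^*)\le\delta_0$ and
\begin{equation}
d(A^*;A)+d(B^*;B)\le M^2\delta_0 .\label{eq:close}
\end{equation}
By near-minimality and the triangle inequality, every pair $A',B'$ satisfies
\begin{equation}
d(A';B')\ge k-\eta\left[d(A';A^*)+d(B';B^*)+\delta_0\right].\label{eq:min}
\end{equation}
By symmetry, (\ref{eq:min}) holds with any of the four pairs
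\[
(A^*,B^*),\ (-A^*,-B^*),\ (B^*,A^*),\ (-B^*,-A^*)
\]
in place of $(A^*,B^*)$.

\emph{Step 2: A symmetric sum.} Let $A_1,B_1,A_2,B_2,\ldots$ be independent, with the law of $(A_j,B_j)$ running periodically through these four pairs, in the order shown. Put $S_j=A_1+\cdots+A_j$ and $T_j=B_1+\cdots+B_j$. The distances $d(A^*;A^*)$ and $d(B^*;B^*)$ are at most $2k$. Consecutive summands have opposite signs, so (\ref{eq:twoI}) and (\ref{eq:dp}) give, for $j\ge2$,
\begin{equation}
I(A_j;S_j)\le I(A_j;A_j+A_{j-1})\le2k.\label{eq:incr}
\end{equation}
Since conditioning reduces entropy,
\[
d(A_j|S_j;A_j)\le d(A_j;A_j)+\half I(A_j;S_j)\le3k.
\]
The same bounds hold for $B_j,T_j$. Averaging (\ref{eq:min}) over the conditional laws therefore gives
\begin{equation}
d(A_j|S_j;B_j|T_j)\ge k-7\eta\delta_0.\label{eq:fibre}
\end{equation}
Next, independence and the chain rule give
\begin{multline*}
H(A_j-B_j)+H(S_{j-1}-T_{j-1})\\
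\ge H(S_j-T_j)+H(A_j-B_j|S_j,T_j).
\end{multline*}
Also, $H(A_j)+H(S_{j-1})=H(S_j)+H(A_j|S_j)$, and likewise for $B_j,T_j$. Subtracting half of these two identities yields
\[
k+d(S_{j-1};T_{j-1})\ge d(S_j;T_j)+d(A_j|S_j;B_j|T_j).
\]
With (\ref{eq:fibre}), this shows that $d(S_j;T_j)\le(1+7j\eta)\delta_0$.

If $4$ divides $j$, then $S_j$, $-S_j$ and $T_j$ have the same law, so $d(S_j;T_j)=H(S_{2j})-H(S_j)$. Let $U$ have the law of $S_{8M}$. We obtain
\begin{IEEEeqnarray}{rCl}
d(U;U)&\le&(1+56/M)\delta_0,\label{eq:U1}\\
H(S_{8M+4})-H(U)&\le&29\delta_0/M,\label{eq:U2}\\
H(U)-\half H(A^*)-\half H(B^*)&\le&16M\delta_0.\label{eq:U3}
\end{IEEEeqnarray}
For (\ref{eq:U2}), concavity in the number of four-term blocks bounds the left side by $[H(S_{8M})-H(S_{4M})]/M$. For (\ref{eq:U3}), sum (\ref{eq:incr}) and its analogue for $T_j$.

\emph{Step 3: Powers of two.} Let $U,U',U_0,U_1,\ldots$ be i.i.d.\ and independent of $(A^*,B^*)$. Put $N_i=\sum_{l<i}2^lU_l$, with $N_0=0$. The variable
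\[
T=U+U'+2N_i=(U-U')+2(U'+N_i)
\]
has the law of $U'+N_{i+1}$. We have
\begin{IEEEeqnarray*}{rCl}
\IEEEeqnarraymulticol{3}{l}{H(T)-H(N_i)=I(U-U';T)+I(U';T|U-U')}\\
\quad&\stackrel{(a)}{\le}&I(U-U';U+U')+H(U'+N_i)-H(N_i)\\
&\stackrel{(b)}{=}&2d(U;U)+H(U'+N_i)-H(N_i).
\end{IEEEeqnarray*}
Step $(a)$ uses the first form of $T$ for the first term, and the second form for the second term. Step $(b)$ holds because $U$ is symmetric and $(U-U',U+U')$ determines $(U,U')$. By induction,
\begin{equation}
H(N_L)\le H(U'+N_L)\le H(U)+2L\,d(U;U).\label{eq:NL}
\end{equation}

\emph{Step 4: General multipliers.} Write $u=\sum_{i<L}u_i2^i$ and $v=\sum_{i<L}v_i2^i$, with digits in $\{0,\pm1\}$. Then
\[
uA^*-vB^*+N_L=\sum_{i<L}2^i\left(u_iA^*-v_iB^*+U_i\right).
\]
The $L$ terms are conditionally independent given $(A^*,B^*)$. Hence
\begin{IEEEeqnarray*}{rCl}
\IEEEeqnarraymulticol{3}{l}{H(uA^*-vB^*)-H(N_L)}\\
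\quad&\le&I(A^*,B^*;uA^*-vB^*+N_L)\\
&\le&\sum_{i<L}\left[H(u_iA^*-v_iB^*+U_i)-H(U)\right]\stackrel{(c)}{\le}\frac{29L\delta_0}{M}.
\end{IEEEeqnarray*}
Step $(c)$ follows from (\ref{eq:U2}), because $u_iA^*-v_iB^*$ has the law of a sum of some of the terms of a four-term block. Combine this with (\ref{eq:U1}), (\ref{eq:U3}) and (\ref{eq:NL}) to bound $d(uA^*;vB^*)$. The triangle inequality and (\ref{eq:close}) then give
\[
d(uA;vB)\le\Big(1+\frac2{M^2}\Big)\Big(2L+\frac{141L}{M}+16M+M^2\Big)\delta .
\]
The coefficient is $2L+O(L^{2/3})$. Let $\delta$ decrease to $d(A;B)$.

(b) Let $A^{(k)},B^{(k)}$ be independent in $\mathbb Z^n$, with mass functions proportional to $f_A(z/k)$ and $f_B(z/k)$, where $f_A,f_B$ are the densities. They have Gaussian tails, so (a) applies to them by truncation. Since $u,v$ are coprime, the integer solutions of $ux+vy=z$ are $(x_0+vw,\,y_0-uw)$, $w\in\mathbb Z^n$. Thus $k^n\Pr[uA^{(k)}+vB^{(k)}=z]$ is, up to a factor tending to one, a Riemann sum for the density of $uA+vB$ at $z/k$. These sums have a Gaussian envelope that does not depend on $k$. By dominated convergence,
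\[
H(uA^{(k)}+vB^{(k)})-n\log k\to h(uA+vB).
\]
The same holds for the coefficient pairs $(1,1)$, $(1,0)$ and $(0,1)$. The terms $n\log k$ cancel in (\ref{eq:dilate}).
\end{IEEEproof}

\begin{remark}
The leading term $2L$ is optimal. For i.i.d.\ Gaussian $A,B$ in (b), the left side is $\frac n2\log(u^2+v^2)\ge n(L-1)$, and the bracket equals $n/2$. Since (b) inherits its constant from (a), the term $2L$ is also optimal in (a) over $\mathbb Q$, for coprime $u,v$.
\end{remark}

\begin{remark}
Wu, Shamai and Verd\'u \cite[Thm.~14]{WSV} proved (\ref{eq:dilate}) with a coefficient of about $14\log|uv|$, following the work of Bukh \cite{Bukh} on sumsets. The penalized minimization in Step 1 and the fibring inequality in Step 2 are taken from Gowers, Green, Manners and Tao \cite{GGMT}. Bounds for multiplication by two appear in \cite{GMT}, and the passage from (a) to (b) is an instance of a principle of Makkuva and Wu \cite{MW}. Tao \cite{Tao} showed that adding two i.i.d.\ variables of large entropy in a torsion-free group increases the entropy by at least about half a bit. A converse needs a bound that scales with the block length, and Theorem~\ref{thm:dilate} provides one.
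\end{remark}

\section{Sum capacity bounds for generic gains}
\label{sec:gauss}
In this section, $r$ is generic, and $o(\cdot)$ and $O(\cdot)$ refer to high SNR and may depend on the gains and on $P_1/P$, $P_2/P$. Define $\gamma(x)=-\half\log(4x(1-x))$ for $0<x<1/2$, and $\gamma(x)=0$ for $x\ge1/2$. Define also
\[
g(x,y)=\begin{cases}\gamma(\min\{x,y\}),&x+y\ge1,\\[1mm] \half\log\dfrac{x+y}{4xy},&x+y<1.\end{cases}
\]
These terms account for signals that are weak at the unintended receiver.

\subsection{Lattice strategy and its sum rate}
We use two standard facts. The first converts the recovery of random labels into achievable rates.

\begin{lemma}
\label{lem:labels}
Let $\Omega$ and four labels $S_{ji}$ be finitely valued, with the labels conditionally independent given $\Omega$. Let $X_i^n$ be a function of $(S_{1i},S_{2i},\Omega)$ that meets the power constraint, if there is one. If $H(S_{j1},S_{j2}|Y_j^n,\Omega)\le n\epsilon$ for $j=1,2$, then
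\[
C_{sum}\ge\frac1n\sum_{j,i}H(S_{ji}|\Omega)-2\epsilon .
\]
\end{lemma}
\begin{IEEEproof}
Treat $n$ channel uses as one symbol and $\Omega$ as a time-sharing variable. Draw four independent random codebooks of labels. Receiver $j$ decodes its two codewords as in a MAC and treats the other two as noise. This achieves the sum rate $\frac1nI(S_{j1},S_{j2};Y_j^n|\Omega)$ at receiver $j$.
\end{IEEEproof}

The second concerns the \emph{discrete Gaussian} with parameters $(\sigma,\lambda)$, whose mass is proportional to $e^{-s^2/2\sigma^2}$ on the integers $|s|\le\lambda\sigma$. Let $\sigma,\lambda$ be large and $\varepsilon=\sigma^{-1}+e^{-\lambda}$. Comparing sums with integrals shows that its variance is $\sigma^2(1+O(\varepsilon))$ and its entropy is $\half\log(2\pi e\sigma^2)+O(\varepsilon)$. An integer variable of variance $V$ has entropy at most $\half\log(2\pi e(V+\frac1{12}))$. So two independent discrete Gaussians satisfy
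\begin{multline}
H(S+S')-\half H(S)-\half H(S')\\
\le\half\log\frac{\sigma^2+\sigma'^2}{\sigma\sigma'}+O(\varepsilon+\varepsilon').\label{eq:dg}
\end{multline}

\begin{theorem}
\label{thm:lower}
Let $r$ be generic and $\beta=\min\{b^2,a^{-2}\}$. At high SNR, $C_{sum}\ge C_L-o(1)$, where
\begin{equation}
C_L=C^*+\tfrac13\gamma(\beta)-\Gamma,\label{eq:CL}
\end{equation}
for either of the following choices of $\Gamma$.

(a) For any power ratio,
\[
\Gamma=\frac29\log\frac{(P_1+a^2P_2)(b^2P_1+P_2)}{4|r|P_1P_2}.
\]
(b) If $P_1/P_2=|a/b|$, with $\chi=\half(|r|+1/|r|)$,
\[
\Gamma=\frac29\min\left\{1,\ \log\frac{(1+\chi)^2}{4\chi}\right\}.
\]
\end{theorem}

\begin{IEEEproof}
Put $m=\half\log P$ and fix $\theta\in(2/3,1]$. The signals for each receiver will occupy a fraction $\theta$ of the channel uses. We let $n\to\infty$ first, and then $P\to\infty$.

\emph{Signals.} Split the block into three parts of lengths $(1-\theta)n$, $(2\theta-1)n$ and $(1-\theta)n$. Put $\omega=1,\frac12,0$ on these parts. The integer vectors $S_{11},S_{12}$ are supported on the first two parts, and $S_{21},S_{22}$ on the last two. Their entries are independent discrete Gaussians with $\lambda=m$. We take $\sigma^2=m^2\omega x_i$ for $S_{1i}$, and $\sigma^2=m^2(1-\omega)y_i$ for $S_{2i}$. In case (a),
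\[
(x_1,x_2,y_1,y_2)=(b^2P_1,\ P_2,\ P_1,\ a^2P_2),
\]
and in case (b),
\[
x_1=x_2=\frac{2|r|P_2}{1+|r|},\qquad y_1=y_2=\frac{2|r|P_1}{1+|r|}.
\]
The transmitters send
\[
X_1^n=(S_{11}/b+S_{21})/m,\qquad X_2^n=(S_{12}+S_{22}/a)/m .
\]
One of them also sends an i.i.d.\ Gaussian private signal, which arrives with power $P_0=\max\{0,1/\beta-2\}$ at receiver 1 and $\beta P_0$ at receiver 2. Scaling $x_i,y_i$ by $1-o(1)$ meets the power constraints. The outputs are
\begin{IEEEeqnarray*}{rCl}
Y_1^n&=&\left[(S_{11}+rS_{12})/b+(S_{21}+S_{22})\right]/m+\tilde Z_1^n,\\
Y_2^n&=&\left[(S_{11}+S_{12})+(rS_{21}+S_{22})/a\right]/m+\tilde Z_2^n,
\end{IEEEeqnarray*}
where the noises include the private signal and have variances $\nu_1=1+P_0$ and $\nu_2=1+\beta P_0$.

Let $nI_j$ be the mutual information between the four labels and $Y_j^n$. Put $H_{ji}=H(S_{ji})/n$ and
\[
D_j=H(S_{j1}+S_{j2})/n-\half(H_{j1}+H_{j2})\ge0 .
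\]
Adding independent uniform dithers on $[-\half,\half]$ to the entries of the labels raises $h(Y_j^n)/n$ by $O(m^{-2})$, by (\ref{eq:dp}) with $S$ the noise. The entropy power inequality for the dithered sum then shows that $I_j$ is, up to $o(1)$, the time average of $\half\log(\text{received power}/\nu_j)$. In case (a), the received power is the same in the three parts. In case (b), the three powers are in the ratio $\chi:\frac{1+\chi}2:1$ at receiver 1, and in the reverse order at receiver 2. Thus
\begin{equation}
I_j=R_{MAC,j}-\half\log\nu_j-\tfrac{1-\theta}2\,\xi+o(1),\label{eq:Ij}
\end{equation}
where $\xi=0$ in case (a) and $\xi=\log\frac{(1+\chi)^2}{4\chi}$ in case (b). By (\ref{eq:dg}),
\begin{equation}
D_1+D_2\le\frac\theta2\log\frac{(x_1+x_2)(y_1+y_2)}{\sqrt{x_1x_2y_1y_2}}+o(1).\label{eq:Dj}
\end{equation}

\emph{Lattices.} Choose $R_1,R_2$ to solve
\begin{IEEEeqnarray*}{rCl}
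R_1+R_2/2&=&I_1-D_2-1/m,\\
R_2+R_1/2&=&I_2-D_1-1/m,
\end{IEEEeqnarray*}
and put $\rho_j=\half(H_{j1}+H_{j2}-R_j)$. Since $R_j=\frac23m+O(1)$ and $H_{ji}=\theta m+o(m)$,
\begin{equation}
\rho_j=(\theta-\tfrac13)m+o(m).\label{eq:rho}
\end{equation}
Let $Q=2^{m+o(m)}$ be four times the largest possible entry of a label, and let $\ell>2Q^2$ be prime. Let $F_1,F_2$ be independent uniform matrices over $\F_\ell$, where $F_j$ has $n\rho_j/\log\ell$ rows. Rounding of dimensions has no effect as $n\to\infty$. Let $\Omega$ consist of $F_1,F_2$ and the four syndromes $F_jS_{ji}$. Given $\Omega$, the labels are independent, and $H(S_{ji}|\Omega)\ge n(H_{ji}-\rho_j)$.

\emph{Decoding.} We show that receiver 1 recovers $\mathbf S=(S_{11},S_{12},S_{21}+S_{22})$. It lists the triples $\mathbf s$ such that
\[
-\log\Pr[\mathbf S=\mathbf s|Y_1^n]\le H(\mathbf S|Y_1^n)+n/(2m)
\]
and whose noiseless output is within $\sqrt{2n\nu_1}$ of $Y_1^n$. It then looks for a listed triple with the correct three syndromes. By the law of large numbers, the true triple is listed with probability tending to one. Our choice of rates gives
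\begin{equation}
H(\mathbf S|Y_1^n)=n(2\rho_1+\rho_2-1/m).\label{eq:list}
\end{equation}

Suppose the true triple is listed. Any other listed triple differs from it by a nonzero $(e_1,e_2,e_0)$ with entries at most $Q$ in magnitude and with
\begin{equation}
\|(e_1+re_2)/b+e_0\|\le2m\sqrt{2n\nu_1}.\label{eq:ball}
\end{equation}
Let $k$ be the rank of the two vectors $e_1,e_2$. It is the same over $\mathbb Q$ and $\F_\ell$, because $\ell>2Q^2$. Let $k_0=1$ if $e_0\ne0$, and $k_0=0$ otherwise. The list is independent of $F_1,F_2$, so the false triple has the correct syndromes with probability $2^{-n(k\rho_1+k_0\rho_2)}$.

We count the false triples by their type $(k,k_0)$. A ball of radius $z\sqrt n$ in $\mathbb R^{\theta n}$ contains at most $(O(1+z))^{\theta n}$ integer points. By (\ref{eq:ball}), there are therefore $2^{n\,o(m)}$ choices of $e_0$ given $(e_1,e_2)$, and $2^{n\,o(m)}$ choices of $e_1$ given $(e_2,e_0)$.
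\begin{itemize}
\item Type $(2,1)$. By (\ref{eq:list}), the whole list has at most $2^{n(2\rho_1+\rho_2-1/(2m))}$ members.
\item Type $(0,1)$. There are at most $2^{n\,o(m)}$ triples.
\item Type $(2,0)$. Choosing $e_2$ and then $e_1$ gives at most $2^{n(\theta m+o(m))}$ triples.
\item Type $(1,1)$. Here $(e_1,e_2)=(uw,-vw)$, with coprime integers $u,v$ and an integer vector $w$. The number of pairs $(u,v)$ does not grow with $n$. Choosing $w$ and then $e_0$ gives at most $2^{n(\theta m+o(m))}$ triples.
\item Type $(1,0)$. Write $(e_1,e_2)$ in the same form. If $\max\{|u|,|v|\}>2^{m/2}$, the entries of $w$ are at most $Q2^{-m/2}$ in magnitude. Otherwise, (\ref{eq:generic}) gives $|u-rv|\ge2^{-m/2-o(m)}$, and (\ref{eq:ball}) gives $\|w\|\le2^{m/2+o(m)}\sqrt n$. There are at most $2^{n(\theta m/2+o(m))}$ triples in either case.
\end{itemize}
Since $\theta>2/3$, we have $\theta-\frac13>\theta/2$. By (\ref{eq:rho}), for each sufficiently large $P$, all five union bounds tend to zero as $n\to\infty$. Receiver 2 is handled in the same way, since $r$ plays the same role there with the labels interchanged.

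\emph{Sum rate.} By Fano's inequality and Lemma~\ref{lem:labels}, the labels carry the sum rate
\[
R_1+R_2=\tfrac23(I_1+I_2-D_1-D_2)-o(1).
\]
Receiver 1 then decodes the private codeword. Since $H(\mathbf S|Y_1^n,\Omega)/n\to0$, its rate can approach $\half\log(1+P_0)$. The net contribution of the private signal is
\[
\half\log\nu_1-\tfrac13\log(\nu_1\nu_2)=\tfrac13\gamma(\beta).
\]
Substitute (\ref{eq:Ij}) and (\ref{eq:Dj}). Letting $\theta\downarrow2/3$ gives (a), and gives (b) with $\Gamma=\frac29\xi$. Taking $\theta=1$ gives (b) with $\Gamma=\frac29$.
\end{IEEEproof}

\begin{remark}
The proof shows where $4/9$ comes from. At equal received powers, the sum of two aligned codewords has half a bit more entropy than either codeword, for each channel use that they occupy. They occupy two thirds of the channel uses, so each receiver loses $1/3$ bit. Each of the two losses enters the sum rate with weight $2/3$.
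\end{remark}

\begin{remark}
Decoding the sum of codewords from a shared linear code follows \cite{KM,NG}. The separate treatment of linearly dependent errors is as in Ordentlich and Erez \cite{OE}, and the use of bin indices as shared randomness is as in \cite{YAG}.
\end{remark}

\subsection{Genie-aided sum capacity upper bound}
We now show that no code avoids the loss of $4/9$ bit.

\begin{theorem}
\label{thm:upper}
Let $r$ be generic. At high SNR, for any power ratio, $C_{sum}\le C_U+o(1)$, where
\begin{equation}
C_U=C^*+\tfrac13\,g(b^2,a^{-2})+\tfrac13\,g(a^2,b^{-2}).\label{eq:CU}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Write $W_j=(W_{j1},W_{j2})$ and $R_j=R_{j1}+R_{j2}$. Consider a reliable sequence of codes at fixed $P$. We omit Fano terms, which vanish after division by $n$.

Put $x=b^2$, $y=a^{-2}$ and $g_1=g(x,y)$. If $x+y\ge1$, let $\tau=1$ and let $t$ be the point of $[1-y,x]$ nearest to $1/2$. Otherwise, let $\tau=1/(x+y)$ and $t=\tau x$. In both cases, with $\bar t=1-t$,
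\begin{equation}
\tau\ge\max\{1,t/x,\bar t/y\},\qquad\half\log\frac{\tau}{4t\bar t}=g_1.\label{eq:tau}
\end{equation}
Let $Z',Z''$ be standard Gaussian vectors, independent of each other and of everything else. Define
\[
A=bX_1^n+\sqrt t\,Z',\qquad B=X_2^n+\sqrt{\bar t}\,Z''.
\]
Given the messages, $A+B$ has the law of $Y_2^n$. Given $W_2$, the vectors $A,B$ are independent and satisfy the hypothesis of Theorem~\ref{thm:dilate}(b). Put $h_0=\frac n2\log(2\pi e)$ and
\begin{IEEEeqnarray*}{rCl}
nD&=&h(A+B|W_2)-\half h(A|W_2)-\half h(B|W_2),\\
nJ&=&I(X_1^n;A|W_2)+I(X_2^n;B|W_2)\\
&=&h(A|W_2)+h(B|W_2)-2h_0-\tfrac n2\log(t\bar t).
\end{IEEEeqnarray*}

We first bound the rates in terms of $D$. Clearly $J\le R_1$. Let $Y'$ be $Y_1^n$ with the noise variance raised to $\tau$. Then
\begin{IEEEeqnarray*}{rCl}
nR_1&\le&I(W_1;Y_1^n|W_2)\\
&\stackrel{(a)}{\le}&I(X_1^n,X_2^n;Y'|W_2)+\tfrac n2\log\tau\stackrel{(b)}{\le}nJ+\tfrac n2\log\tau .
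\end{IEEEeqnarray*}
Step $(a)$ holds because adding noise increases differential entropy. For $(b)$, conditional independence of the inputs bounds the mutual information by $I(X_1^n;Y'|X_2^n,W_2)+I(X_2^n;Y'|X_1^n,W_2)$. By (\ref{eq:tau}), these two observations are degraded versions of $A$ and $B$. At receiver 2,
\begin{IEEEeqnarray}{rCl}
R_2&\le&\tfrac1n\left[h(Y_2^n)-h(A+B|W_2)\right]\IEEEnonumber\\
&\le&R_{MAC,2}-D-J/2-\tfrac14\log(t\bar t)\IEEEnonumber\\
&\le&R_{MAC,2}-R_1/2+g_1/2-(D-\half).\label{eq:R2}
\end{IEEEeqnarray}

The entropy power inequality gives only $D\ge1/2$. To obtain more, take nonzero coprime integers $u,v$, and let a genie give $T=vA+uB$ to receiver 1. The noise in $T$ has variance $v^2t+u^2\bar t\ge|uv|\sqrt{t\bar t}$. Theorem~\ref{thm:dilate}(b), averaged over $W_2$, gives
\[
\tfrac1nI(W_1;T|W_2)\le J/2+\kappa D-\half\log|uv| .
\]
The vector $Y_1^n-T/(vb)$ equals $(r-u/v)X_2^n/b$ plus Gaussian noise. The Gaussian entropy bound therefore gives $I(W_1;Y_1^n|T,W_2)\le nE$, where
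\[
E=\half\log\left(1+\frac{(r-u/v)^2P_2+1+u^2/v^2}{b^2}\right).
\]
Since $nR_1\le I(W_1;T,Y_1^n|W_2)$ and $J\le R_1$, we get
\[
\kappa D\ge R_1/2+\half\log|uv|-E .
\]
Substituting in (\ref{eq:R2}),
\begin{multline}
2R_2+\Big(1+\frac1\kappa\Big)R_1\\
\le2R_{MAC,2}+g_1+1-\frac{\log|uv|-2E}{\kappa}.\label{eq:weighted}
\end{multline}
This inequality holds for every $r\ne0$ and all powers.

Now let $u/v$ be the first continued fraction convergent of $r$ with $v\ge P^{1/4}$. Convergents satisfy $|u_k-rv_k|<1/v_{k+1}$, so (\ref{eq:generic}) gives $v_{k+1}\le v_k^{1+o(1)}$. Hence $|u|$ and $v$ are both $P^{1/4+o(1)}$, and $|r-u/v|\le P^{-1/2}$. It follows that $E=O(1)$, and that $\kappa$ and $\log|uv|$ are both $(\half+o(1))\log P$. The last two terms of (\ref{eq:weighted}) thus add up to $o(1)$. Add the same inequality with the indices 1 and 2, and the gains $a$ and $b$, interchanged:
\begin{multline*}
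(3+1/\kappa)\,C_{sum}\le2R_{MAC,1}+2R_{MAC,2}\\
+g(b^2,a^{-2})+g(a^2,b^{-2})+o(1).
\end{multline*}
The right side is $2\log P+O(1)$. Since
\[
\frac1{3+1/\kappa}=\frac13-\frac1{9\kappa}+O(\kappa^{-2}),\qquad\frac{2\log P}{9\kappa}\to\frac49,
\]
the theorem follows.
\end{IEEEproof}

\subsection{Comparison of the bounds}
\label{sec:compare}
The following statements come directly from (\ref{eq:CL}) and (\ref{eq:CU}).

(1) Let $1/2\le a^2,b^2\le2$. Then $C_U=C^*$ and $C_U-C_L=\Gamma$. If $P_1/P_2=|a/b|$, then $\chi\le5/4$ and
\[
\Gamma\le\tfrac29\log\tfrac{81}{80}<0.004 .
\]
If the channel is also in the mixed regime, then $\chi\le3/\sqrt8$ and $\Gamma<0.0003$. For $P_1=P_2$, Theorem~\ref{thm:lower}(a) gives $\Gamma\le\frac29\log\frac98<0.04$.

(2) Let $(a,b)\in{\cal R}_1$ with $b^2+a^{-2}\ge1$. The private terms of the two bounds agree, so again $C_U-C_L=\Gamma$. If $P_1/P_2=|a/b|$, this gap is $O((|r|-1)^4)$ as $|r|\to1$.

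(3) Let $(a,b)$ be any point of ${\cal R}_1$, and $P_1/P_2=|a/b|$. Then $g(a^2,b^{-2})=0$ and $g(b^2,a^{-2})-\gamma(\beta)\le1/2$. Hence
\[
C_U-C_L\le\tfrac16+\tfrac29=\tfrac7{18}.
\]
The other half of the mixed regime follows by relabeling the users.

\section{Sum capacity bounds for prime fields and rational gains}
\label{sec:field}
For a nonzero $r$ in $\F_p$ or $\mathbb Q$, the \emph{height} $q$ of $r$ is the least value of $\max\{|u|,|v|\}$ over integers with $u=rv\ne0$ in the field. Define
\[
\psi(q)=\frac43-\frac{2}{9\log q}.
\]
The implied constants in the statements of the next two theorems are absolute.

\begin{theorem}
\label{thm:field}
(a) If $p$ is an odd prime and $r\in\F_p$ has height $q\ge2$, the prime-field X channel satisfies
\[
C_{sum}=\left[\psi(q)+O\big((\log q)^{-4/3}\big)\right]\log p .
\]
(b) For all but $O(p/\log^2p)$ values of $r$,
\[
C_{sum}=\tfrac43\log p-\tfrac49+O\big((\log p)^{-1/3}\big).
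\]
\end{theorem}

\begin{IEEEproof}
(a) For the converse, let $u=rv$ attain the height, and put $A=bX_1^n$, $B=X_2^n$. Then $Y_2^n=A+B$ and $vbY_1^n=vA+uB$. Given $W_2$, the vectors $A,B$ are independent. Up to Fano terms,
\[
nR_1\le H(Y_1^n|W_2)\le H(A|W_2)+H(B|W_2)\le nR_1 .
\]
Theorem~\ref{thm:dilate}(a) therefore gives $H(Y_2^n|W_2)\ge\frac n2(1+1/\kappa)R_1$. Since $nR_2\le n\log p-H(Y_2^n|W_2)$, adding the symmetric inequality yields
\begin{equation}
C_{sum}\le\frac{4\log p}{3+1/\kappa}.\label{eq:fieldU}
\end{equation}
As $\kappa=2\log q+O((\log q)^{2/3})$, this is the required upper bound.

For achievability, we may assume that $q$ exceeds an absolute constant. Let $S,S'$ be independent discrete Gaussians with $\sigma=q/\log q$ and $\lambda=\frac13\log q$. Put $H_0=H(S)$ and $D_0=H(S+S')-H_0$, computed over the integers. Then $H_0=\log q-O(\log\log q)$, and (\ref{eq:dg}) gives $D_0\le\half+O(1/\log q)$. Any two values of $S$ differ by less than $q$. By the definition of the height, $S+rS'$ therefore determines $(S,S')$.

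Let each label $S_{ji}$ consist of $k$ independent copies of $S$. Let $G,G'$ be independent uniform $n\times k$ matrices over $\F_p$, and send
\begin{equation}
X_1^n=GS_{11}/b+G'S_{21},\quad X_2^n=GS_{12}+G'S_{22}/a .\label{eq:hash}
\end{equation}
Then
\[
Y_1^n=G(S_{11}+rS_{12})/b+G'(S_{21}+S_{22}).
\]
This is a random linear hash of the pair $(S_{11}+rS_{12},\,S_{21}+S_{22})$, which is an i.i.d.\ source of entropy at most $3H_0+D_0$ per entry. Two distinct values of the pair collide with probability $p^{-n}$. Take $k=\lfloor(1-\epsilon)n\log p/(3H_0+D_0)\rfloor$. A union bound over the typical set shows that receiver 1 recovers the pair, and hence $S_{11},S_{12}$, with probability tending to one. The same holds at receiver 2. Fano's inequality and Lemma~\ref{lem:labels} give
\begin{equation}
C_{sum}\ge\frac{4\log p}{3+D_0/H_0},\label{eq:fieldL}
\end{equation}
which is the required lower bound.

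(b) By the pigeonhole principle, every nonzero $r$ has height less than $\sqrt p$. At most $2z^2$ values of $r$ have height at most $z$. Thus all but $O(p/\log^2p)$ values have $\sqrt p/\log p<q<\sqrt p$. Apply (a).
\end{IEEEproof}

\begin{remark}
The matrices in (\ref{eq:hash}) are linear maps, but the labels are restricted to short intervals of $\F_p$. This restriction is how the scheme exceeds the rate $\log p$ of linear codes \cite{KJ}.
\end{remark}

\begin{theorem}
\label{thm:rational}
Let $r=ab$ be rational with height $q\ge2$. For the Gaussian X channel at high SNR, the lower and upper limits of $C_{sum}/(\half\log P)$ are both
\[
\psi(q)+O\big((\log q)^{-4/3}\big).
\]
\end{theorem}

\begin{IEEEproof}
Use (\ref{eq:weighted}) with $u/v=r$ in lowest terms. Now $\kappa$ and $E$ do not depend on $P$. Adding the symmetric inequality bounds the upper limit by $4/(3+1/\kappa)$, as in (\ref{eq:fieldU}).

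For the lower limit, use (\ref{eq:hash}) over $\mathbb R$, with $n=1$ and
\[
k=\left\lfloor(1-\epsilon)\tfrac12\log P/(3H_0+D_0)\right\rfloor.
\]
Let the entries of $G,G'$ be independent and uniform on $[0,c_0\sqrt P/k]$. The power constraints hold for a small constant $c_0>0$ that does not depend on $P$. Each receiver looks for a typical value of its pair whose noiseless output is within $k$ of its observation. Two distinct values of the pair differ in some entry by at least $1/q$. Their noiseless outputs are therefore within $2k$ of each other with probability $O(k^2/\sqrt P)$.

The typical set has at most $P^{(1-\epsilon)/2+o(1)}$ members, so the error probability tends to zero as $P\to\infty$. Fix $G,G'$ that are good for both receivers. Fano's inequality and Lemma~\ref{lem:labels} give $C_{sum}\ge4kH_0-o(\log P)$. The lower limit is thus at least $4/(3+D_0/H_0)$, as in (\ref{eq:fieldL}).
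\end{IEEEproof}

\section{Numerical Results}
\label{sec:results}
Table~\ref{tab:offset} evaluates the constant terms of Theorems~\ref{thm:lower}(b) and~\ref{thm:upper} for five channels in ${\cal R}_1$. In each row, $ab$ is a quadratic irrational and is therefore generic. The first three rows satisfy $b^2+a^{-2}\ge1$, and their gap is $\Gamma$. In the last two rows, almost all of the gap comes from the private signal.

\begin{table}[!ht]
\centering
\caption{Constant terms in bits, for $P_1=|a|P$ and $P_2=|b|P$}
\label{tab:offset}
\begin{tabular}{cccc}
\hline
$a^2$&$b^2$&$\lim\,(C_L-\frac23\log P)$&$\lim\,(C_U-\frac23\log P)$\\
\hline
1.5&0.8&0.3109&0.3109\\
2&1&0.5696&0.5699\\
4&0.75&0.8539&0.8555\\
4&0.5&0.6388&0.6674\\
20&0.1&0.9690&1.0544\\
\hline
\end{tabular}
\end{table}

The entries are limits, rounded to four decimals. The error terms in our proofs decay slowly, so the table does not give this accuracy at moderate powers.

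\section{Conclusions}
Earlier work gave the degrees of freedom of the Gaussian X channel for almost all gains \cite{MGK}, and a constant-gap approximation of its sum capacity outside an outage set \cite{NM}. We have quantified the cost of alignment by an entropy inequality with an optimal leading constant. For almost all channels over a large prime field, the cost is $4/9$ bit up to a vanishing error. Gaussian channels with generic gains lose the same $4/9$ bit in our upper bound. A lattice strategy comes within $0.004$ bit of that bound at high SNR when $1/2\le a^2,b^2\le2$ and $P_1/P_2=|a/b|$. For rational gains of large height, the same inequality gives the leading term of the loss in degrees of freedom. The exact constant term for a fixed Gaussian channel with generic gains remains open.

\end{document}
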